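# On the Cost of a Single Difference Sequence for Variance Estimation in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified framework of Dai, Tong and Zhu (2017) estimates the residual variance by applying one difference sequence at many lags. We study how far this strategy can be improved under an equally spaced design. If the differences span at most a quarter of the $n$ observations, then every weighted average of the lagged statistics loses at least a constant multiple of $\sqrt n/\log(2r)$ degrees of freedom, whatever the sequence, its order $r$ and the signs of the weights. For a fixed sequence, normal errors and $O(n^\gamma)$ lags with $\gamma<1$, nonlinear methods do not escape: every measurable function of the lagged statistics loses at least $\{\kappa-o(1)\}\sqrt n$ degrees of freedom in maximum risk, for an explicit constant $\kappa$. This constant is exact for all sequences of order at most two and for the ordinary sequences of order at most five. It equals $1/2$ for first differences, and is about $0.73$ and $0.99$ for the optimal and ordinary sequences of order two. Finally, two sequences are enough to remove the obstruction. A combination of the ordinary sequences of orders $r$ and $r+1$ attains the minimax second-order rate for Hölder smoothness $1/4<\beta\le r$.

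*Key words and phrases:* Boundary effect, deficiency, difference sequence, Dirichlet polynomial, residual variance, second-order efficiency.

## 1. INTRODUCTION

Suppose that the responses follow the model

$$Y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\ldots,n,$$

with an unknown mean function $g$ and i.i.d. errors of mean zero, variance $\sigma^2$ and finite fourth moment. A difference sequence of order $r$ is a real vector $d=(d_0,\ldots,d_r)$ with $\sum d_j=0$, $\sum d_j^2=1$ and $d_0d_r\ne0$. Its statistic at lag $k$ is

$$s_k(d)=\frac1{n-rk}\sum_{i=1}^{n-rk}\Big(\sum_{j=0}^r d_jY_{i+jk}\Big)^2. \tag{1}$$

The classical difference-based estimators of $\sigma^2$ are of the form $s_1(d)$. Rice (1984) took $r=1$. Hall, Kay and Titterington (1990) introduced the *optimal* sequences, whose autocovariances at lags $1,\ldots,r$ all equal $-1/(2r)$. The *ordinary* sequences $d_j=(-1)^j\binom rj\binom{2r}r^{-1/2}$ have a smaller bias and a larger variance (Gasser, Sroka and Jennen-Steinmetz, 1986; Dette, Munk and Wagner, 1998). Dai, Tong and Tong (2022) interpolated between these two families. With a fixed sequence, none of these estimators reaches the benchmark $\operatorname{var}(\varepsilon^2)/n$ for the mean squared error (MSE).

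Tong and Wang (2005) reached it by regressing $s_1(d),\ldots,s_m(d)$ on the squared lag, with $r=1$; see also Müller and Stadtmüller (1999). Dai, Tong and Zhu (2017) extended this regression to arbitrary sequences. Since all sequences then share the leading term of the MSE, they selected the ordinary sequence on the ground of its bias.

The remaining differences lie in the second term of the MSE. In the spirit of Hodges and Lehmann (1970), we say that an estimator *loses $\delta$ degrees of freedom* if its MSE under normal errors is $2\sigma^4/(n-\delta)$. By the expansion recorded in Tong, Ma and Wang (2013), the Tong–Wang estimator with its best bandwidth loses about $0.601\sqrt n$, and the Müller–Stadtmüller estimator loses about seven times as many. The residual-based estimator of Hall and Marron (1990) loses only $O(n^{2/(4\beta+1)})$ when $g$ has $\beta$ derivatives. Related estimators, which are equivalent to local polynomial fits, were given by Wang and Yu (2017).

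These expansions concern particular estimators. They do not tell us whether a better sequence, better weights or a nonlinear treatment of the lagged statistics could close the gap. The goal of this paper is to answer that question, and the contributions are as follows.

(i) When $rm\le n/4$, no choice of sequence and weights loses fewer than a constant multiple of $\sqrt n/\log(2r)$ degrees of freedom.

(ii) For a fixed sequence, normal errors and $m=O(n^\gamma)$ with $\gamma<1$, every function of $s_1(d),\ldots,s_m(d)$ loses at least $\{\kappa(d)-o(1)\}\sqrt n$ in maximum risk. The constant is explicit, and it is exact for a class of sequences containing all those with $r\le2$.

(iii) By this criterion, first differences are strictly better than every sequence of order two, three or four, and than every optimal or ordinary sequence of higher order.

(iv) Two ordinary sequences of consecutive orders, both at least $\beta>1/4$, can be combined to attain the rate of Hall and Marron.

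Section 2 gives the lower bounds, and Section 3 applies them to the selection of a sequence. Section 4 treats pairs of sequences, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. LOWER BOUNDS IN THE UNIFIED FRAMEWORK

### 2.1 Weighted Estimators

Write $(n-rk)s_k(d)=Y^TD_kY$ with $D_k$ symmetric, and let $\|\cdot\|_F$ be the Frobenius norm. Define

$$\delta_n=\delta_n(d,m)=\min_{a\in\mathbb R^m}\Big\|I-\sum_{k=1}^ma_kD_k\Big\|_F^2. \tag{2}$$

This is the number of degrees of freedom lost by the best weighted average when there is no trend at all.

**Proposition 1.** *Let $g=0$, and let $\omega_1,\ldots,\omega_m$ be real numbers with sum one. Then*

$$\operatorname{MSE}\Big(\sum_k\omega_ks_k(d)\Big)\ge\frac{\operatorname{var}(\varepsilon^2)}n+\min\{\operatorname{var}(\varepsilon^2),2\sigma^4\}\frac{\delta_n}{n^2}.$$

*For normal errors, the minimum MSE over such weights is exactly $2\sigma^4/(n-\delta_n)$.*

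Every unified estimator with nonrandom $(r,m)$ is such a weighted average. The next bound is nonasymptotic, so the sequence and its order may depend on $n$.

**Theorem 1.** *There is an absolute constant $K_0$ such that, for every difference sequence of order $r$ and every $m\ge1$ with $rm\le n/4$,*

$$\delta_n(d,m)\ge\frac{\sqrt n}{K_0\log(2r)}.$$

Some restriction on the span is needed here, because the sample variance is a weighted average of all $n-1$ statistics of order one.

### 2.2 The Exact Constant

Two effects contribute to (2). The cross products $\varepsilon_i\varepsilon_j$ are averaged out only if many lags are used, but long lags distort the weights of the $\varepsilon_i^2$ near the two ends of the design. Both effects can be described by Dirichlet polynomials. With $c_h=\sum_{j=0}^{r-h}d_jd_{j+h}$, let

$$C(z)=\sum_{h=1}^rc_hh^{-z},\qquad P(z)=\sum_{j=1}^rd_j^2j^{-z},\qquad Q(z)=\sum_{j=1}^rd_{r-j}^2j^{-z},$$

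and put $H=(|P|^2+|Q|^2)^{1/2}$. Note that $C(0)=-1/2$. Using the probability density $w(t)=1/\cosh(\pi t)$, define the geometric means

$$\langle F\rangle_\pm=\exp\int_{-\infty}^\infty\log|F(\pm\tfrac12+\mathrm it)|\,w(t)\,dt.$$

Let $\ell_r$ be the least common multiple of $1,\ldots,r$, and set

$$\kappa(d)=\sqrt2\,\langle H\rangle_-\max\big\{\langle C\rangle_+,\ \ell_r^{-1/2}\langle C\rangle_-\big\}. \tag{3}$$

**Theorem 2.** *Fix $d$, and let $n\to\infty$ with $m=o(n)$.*

*(a) We have $\liminf\delta_n/\sqrt n\ge\kappa(d)$.*

*(b) Suppose also that $m/\sqrt n\to\infty$. Then $\delta_n=O(\sqrt n)$. Moreover, $\delta_n/\sqrt n\to\kappa(d)$ provided that*

$$r\le2\qquad\text{or}\qquad|c_1|\ge|c_2|+\cdots+|c_r|. \tag{4}$$

For the ordinary sequence, $|c_1|=r/(r+1)$ and $1+2\sum|c_h|=4^r/\binom{2r}r$, so (4) holds for $r\le5$.

### 2.3 Arbitrary Functions of the Lagged Statistics

One might hope to do better with a robust regression, a nonlinear extrapolation, or a bandwidth chosen from the plot of $s_k(d)$ against $k$. The plateau rule of Dai, Tong and Zhu (2017), applied with a fixed sequence, is a procedure of this kind.

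For $\beta,L>0$ and $q=\lceil\beta\rceil-1$, let $\mathcal H(\beta,L)$ consist of the functions on $[0,1]$ with $|g^{(j)}|\le L$ for $j\le q$ and $|g^{(q)}(x)-g^{(q)}(y)|\le L|x-y|^{\beta-q}$. Under normal errors, define the maximum risk

$$\mathcal R(T)=\sup\big\{\operatorname{MSE}(T)/\sigma^4:\ g\in\mathcal H(\beta,L),\ 1/2\le\sigma^2\le2\big\}.$$

Let $\mathcal R^*(d,m)$ be the infimum of $\mathcal R(T)$ over all measurable functions $T$ of $s_1(d),\ldots,s_m(d)$.

**Theorem 3.** *Assume normal errors. Fix $d$, and let $m=O(n^\gamma)$ for some $\gamma<1$. Then*

$$\mathcal R^*(d,m)\ge\frac2n+\{2-o(1)\}\frac{\delta_n}{n^2}\ge\frac2n+\frac{2\kappa(d)-o(1)}{n^{3/2}}.$$

*If in addition (4) holds, $m/\sqrt n\to\infty$ and $\beta>3/4$, then*

$$\mathcal R^*(d,m)=\frac2n+\frac{2\kappa(d)+o(1)}{n^{3/2}}.$$

The lower bound holds even if $g$ is known to be zero. The degrees of freedom are therefore lost when the data are reduced to the lagged statistics, and no later step can recover them.

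## 3. DIFFERENCE SEQUENCE SELECTION

Theorems 2 and 3 let us compare sequences when each is used in the best possible way.

**Proposition 2.** *For $r=1$, $\kappa(d)=1/2$. For every sequence of order $2$, $3$ or $4$, and for every optimal sequence of order $r\ge2$, $\kappa(d)>1/2$. For the ordinary sequence of order $r$, $\kappa(d)\ge\pi\sqrt r/8$, which exceeds $1/2$ when $r\ge2$.*

Table 1 gives the constants for the most familiar sequences. For the ordinary sequence of order two, $C=-\frac23(1-2^{-z}/4)$ and $P=Q=\frac23(1+2^{-z}/4)$. For the optimal one, $C=-(1+2^{-z})/4$ and $H^2(-\frac12+\mathrm it)=1+\frac{3\sqrt2}8\cos(t\log2)$. The entries follow by expanding the logarithms and using $\int e^{\mathrm itu}w(t)\,dt=1/\cosh(u/2)$.

TABLE 1. *Degrees of freedom lost, divided by $\sqrt n$, in the limit*

| Sequence | Use of the lagged statistics | Constant |
|---|---|---|
| $r=1$ | Tong–Wang regression | 0.601 |
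| $r=1$ | best possible | 0.500 |
| Optimal, $r=2$ | best possible | 0.728 |
| Ordinary, $r=2$ | best possible | 0.993 |

Thus, over a fixed Hölder class with $\beta>3/4$, the ordinary sequence of order two loses almost twice as much as first differences. In the setting of Theorem 3, no function of its lagged statistics reaches even the constant of the original Tong–Wang estimator.

## 4. ESTIMATION WITH TWO DIFFERENCE SEQUENCES

### 4.1 Methodology

Call $d$ *balanced* if $d_j^2=d_{r-j}^2$ for all $j$. Ordinary sequences are balanced. Let $d$ and $d'$ be balanced sequences of orders $r$ and $r'$ with $d_0^2\ne d_0'^2$. We weight the lagged statistics of each sequence by the squared entries of the other, and define

$$\tilde\sigma^2=\frac1{nm(d_0^2-d_0'^2)}\sum_{k=1}^m\Big\{\sum_{j=1}^{r'}d_j'^2\,(n-rjk)\,s_{jk}(d)-\sum_{j=1}^{r}d_j^2\,(n-r'jk)\,s_{jk}(d')\Big\}. \tag{5}$$

The boundary effects of the two sequences then cancel, and every $Y_i^2$ receives a weight of exactly $1/n$.

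**Theorem 4.** *Let $d,d'$ be as above, and suppose that both annihilate polynomials of degree less than $\beta$.*

*(a) If $rr'm\le n/4$ and $g\in\mathcal H(\beta,L)$, then for any error law with a finite fourth moment,*

$$0\le\operatorname{MSE}(\tilde\sigma^2)-\frac{\operatorname{var}(\varepsilon^2)}n\le K\Big\{\frac{\sigma^4}{nm}+L^4\Big(\frac mn\Big)^{4\beta}\Big\},$$

*where $K$ depends only on $d$, $d'$ and $\beta$.*

*(b) For normal errors, $\beta>1/4$ and $m\asymp n^{(4\beta-1)/(4\beta+1)}$,*

$$\mathcal R(\tilde\sigma^2)-\frac2n\ \asymp\ \inf_T\mathcal R(T)-\frac2n\ \asymp\ n^{-8\beta/(4\beta+1)},$$

*where the infimum is over all estimators based on $Y$.*

The rate in (b) and its optimality go back to Hall and Marron (1990); we include a short proof for the present risk. The point here is that two sequences attain this rate, whereas one cannot when $\beta>3/4$ and the lags are as in Theorem 1 or 3. For example, let $\beta=2$. The ordinary sequences of orders two and three each have a second term of order $n^{-3/2}$ at best, and together they give $n^{-16/9}$.

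### 4.2 Choice of the Pair

A natural compromise would be to pool an ordinary sequence with the optimal sequence $(0.809,-0.5,-0.309)$. For weighted averages, this does not improve the rate.

**Proposition 3.** *Let $d$ be balanced and $d'$ unbalanced, with matrices $D_k$ and $D_k'$. There is a constant $K=K(d,d')$ such that, whenever $\max(r,r')\,m\le n/4$,*

$$\min_{a,a'}\Big\|I-\sum_{k=1}^m(a_kD_k+a_k'D_k')\Big\|_F^2\ge\sqrt n/K.$$

## 5. CONCLUSION

For smooth means, the second-order gap between the unified estimators and the residual-based estimators is caused by the use of a single sequence. Within the ranges of lags considered here, changing the sequence or the weights cannot close it. For a fixed sequence and normal errors, nonlinear processing cannot close it either. A suitable second sequence does.

The comparisons in Sections 3 and 4 are asymptotic over a fixed class of means. They are compatible with the advantage of the ordinary sequence in small samples with strong signals, and we have not optimized the constants in (5). Theorem 3 does not cover rules that return to the raw data, such as cross-validation, or rules that compare several sequences. We also leave open whether the logarithm in Theorem 1 can be removed, what the exact constant is when (4) fails, and whether first differences are the best of all sequences.

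## APPENDIX: PROOFS

We write $\|\cdot\|$ for the Euclidean or operator norm, and $K$ for a positive constant that may change from line to line. The vector $(g(x_i))_i$ is also denoted by $g$.

### A.1 An Extremal Inequality

Treating dilations by Dirichlet series is a classical device; see Hedenmalm, Lindqvist and Seip (1997). We combine it with the method of Szegő's extremal theorem. If $B(z)=\sum b_\ell\ell^{-z}$ is a Dirichlet polynomial, then

$$\|b\|^2=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T|B(\mathrm it)|^2dt. \tag{6}$$

The map $z\mapsto\tan(\pi z/2)$ sends the strip $\mathbb S=\{|\operatorname{Re}z|<1/2\}$ onto the unit disc. On the boundary of the strip, $|\cos(\pi z/2)|^{-2}=2w(t)$, so the uniform law on the circle corresponds to $\frac12w(t)\,dt$ on each of the two lines. Through this map we use three standard facts (Duren, 1970, Chapters 2 and 3).

* A function in the Hardy class $H^1$ equals at $0$ the mean of its boundary values.
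* If $F\not\equiv0$ is bounded and analytic, then $\log|F|$ is integrable on the boundary and is dominated inside by its Poisson integral. In particular,
$$|F(0)|^2\le\langle F\rangle_+\langle F\rangle_-, \tag{7}$$
with equality if $1/F$ is also bounded.
* An integrable nonnegative boundary function with an integrable logarithm is the modulus of an *outer* function in $H^1$, for which (7) is an equality.

We also need

$$\int t^2w(t)\,dt=\tfrac14,\qquad\int w(t)\log w(t)\,dt=-\log2,\qquad\langle z\rangle_\pm=2/\pi.$$

The last identity is the mean value property of the harmonic function $\log|z/\tan(\pi z/2)|$.

**Lemma 1.** *Let $C\not\equiv0$ be any Dirichlet polynomial, and let $H\ge0$ be any bounded measurable function on $\operatorname{Re}z=-1/2$ with $\langle H\rangle_->0$. There are numbers $\gamma_N\in[1,2]$, tending to $1$ as $N\to\infty$, with the following property. If $N\ge1$, $A$ is a Dirichlet polynomial, $b$ is the coefficient vector of $AC$, and*

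$$\mathcal E=\frac1{2\pi}\int_{\operatorname{Re}z=-1/2}\frac{|A(z)|^2H(z)^2}{|z|^2}\,dt,$$

*then*

$$N^2\|b\|^2+\mathcal E\ge\gamma_N^{-1}N\,\langle C\rangle_+\langle H\rangle_-\,|A(0)|^2.$$

*Proof.* Let $G$ be outer with modulus $|C|w^{-1/2}$ on the right line and $H|z|^{-1}w^{-1/2}$ on the left line. Then $|G(0)|^2=\pi\langle C\rangle_+\langle H\rangle_-$. Since $A(z)G(z)N^z$ is in $H^1$,

$$2A(0)G(0)=I_++I_-,\qquad I_\pm=\int_{\operatorname{Re}z=\pm1/2}A(z)G(z)N^zw(t)\,dt.$$

By the Cauchy–Schwarz inequality, $|I_-|^2\le2\pi\mathcal E/N$.

On the right line put $\phi=Gw/C$, so that $|\phi|^2=w$, and let $\psi(u)=(2\pi)^{-1/2}\int\phi(t)e^{-\mathrm itu}dt$. Then

$$I_+=\sqrt{2\pi N}\sum_\ell b_\ell\,\ell^{-1/2}\psi(\log(\ell/N)).$$

Set $\Psi=|\psi|^2$. Plancherel's theorem gives $\int\Psi=1$ and $\int|\psi'|^2=1/4$, so $\int|\Psi'|\le1$. The intervals $J_\ell=[\log\frac{\ell-1/2}N,\log\frac{\ell+1/2}N)$ are disjoint and have length at least $1/\ell$. Therefore

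$$\sum_{\ell\ge1}\frac{\Psi(\log(\ell/N))}\ell\le\sum_{\ell\ge1}\int_{J_\ell}\Big(\Psi+\frac{|\Psi'|}\ell\Big)\le1+\sum_{\ell\ge1}\frac1\ell\int_{J_\ell}|\Psi'|=:\gamma_N.$$

We have $\gamma_N\le2$, and $\gamma_N\to1$ by dominated convergence. It follows that $|I_+|^2\le2\pi N\gamma_N\|b\|^2$. The inequality $2|A(0)G(0)|^2\le|I_+|^2+|I_-|^2$ completes the proof. ∎

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The estimator is $Y^TWY$, where $W$ lies in the span $\mathcal V$ of the $D_k$ and has trace one. It is unbiased, with variance

$$\operatorname{var}(\varepsilon^2)\Big\{\frac1n+\sum_i\Big(W_{ii}-\frac1n\Big)^2\Big\}+2\sigma^4\sum_{i\ne j}W_{ij}^2.$$

The projection of $I$ on $\mathcal V$ has squared norm $n-\delta_n$ and inner product one with $W$. Hence $\|W\|_F^2\ge1/(n-\delta_n)$, with equality when $W$ is proportional to this projection. Both claims now follow from $\|W-I/n\|_F^2=\|W\|_F^2-1/n$. ∎

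*Proof of Proposition 2.* For $r=1$ we have $C=-1/2$ and $P=Q=1/2$, so $\kappa=1/2$.

For general $d$, apply (7) to $P(z-1)$. Since $|P(-\frac32+\mathrm it)|\le\sqrt r\,P(-1)$, we get $\langle P\rangle_-\ge P(-1)/\sqrt r$, and likewise for $Q$. Now $P(-1)+Q(-1)=r$, $H\ge(|P|+|Q|)/\sqrt2$, and geometric means are superadditive. Thus $\langle H\rangle_-\ge\sqrt{r/2}$. Together with (7) for $C$, this gives

$$\kappa(d)\ge\sqrt r\max\{\langle C\rangle_+,\ell_r^{-1/2}\langle C\rangle_-\},\qquad\langle C\rangle_+\langle C\rangle_-\ge\tfrac14. \tag{8}$$

Consequently $\kappa\ge\frac12(r^2/\ell_r)^{1/4}$, which exceeds $1/2$ for $r=2,3,4$. Also $\kappa\ge\sqrt r/(4\langle C\rangle_-)$. For an optimal sequence with $r\ge2$, we have $\langle C\rangle_-\le\sum_{h\le r}\sqrt h/(2r)<\sqrt r/2$, and so $\kappa>1/2$.

Next, for any $d$, let $f(\xi)=|\sum d_je^{\mathrm ij\xi}|^2=-2\sum c_h(1-\cos h\xi)$. The Mellin transform of $1-\cos\xi$ gives

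$$F(z):=\int_0^\infty f(\xi)\xi^{z-1}d\xi=2\Gamma(z)\cos(\pi z/2)\,C(z),\qquad-1<\operatorname{Re}z<0. \tag{9}$$

On $\operatorname{Re}z=-1/2$, this yields $|F(z)|=\sqrt{2\pi}\,|C(z)|/|z|$. On the same line $|F(z)|\le F(-1/2)$, because $f\ge0$. Hence

$$\langle C\rangle_-\le(4/\pi)\,|C(-1/2)|. \tag{10}$$

We can write $F(-1/2)=\int_0^\pi f(\xi)\sum_{k\in\mathbb Z}|\xi+2\pi k|^{-3/2}d\xi$. The sum is convex on $(0,2\pi)$ and symmetric about $\pi$, so it decreases on $(0,\pi)$. For the ordinary sequence, $f/\pi$ is the probability density on $(0,\pi)$ proportional to $\sin^{2r}(\xi/2)$, which increases stochastically with $r$. Thus $|C(-1/2)|$ is at most its value $1/2$ for $r=1$. By (10), $\kappa\ge\pi\sqrt r/8$. ∎

### A.3 Proofs of Theorems 1 and 2

**Lemma 2.** *There is an absolute constant $K$ such that $\kappa(d)\ge1/\{K\log(2r)\}$ for every $d$.*

*Proof.* All constants in this proof are absolute. Let $\eta=1/\{6\log(2r)\}<1/4$ and $f_0(y)=f(y/r)$, and put

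$$J=\int_0^\infty f_0(y)y^{-1-\eta}dy=r^{-\eta}F(-\eta).$$

The frequencies of $f_0$ lie in $[-1,1]$. Hence $f_0$ equals its convolution with a fixed Schwartz function whose Fourier transform is one on that interval. As $f_0$ is even and nonnegative,

$$\sup_{[0,1]}|f_0'|\le K\int_0^\infty f_0(y)(1+y)^{-2}dy\le KJ.$$

Since $f_0(0)=0$, we get $f_0(y)\le KJy$ on $[0,1]$. Splitting the integral at $1$ gives

$$r^{-1/2}F(-1/2)=\int_0^\infty f_0(y)y^{-3/2}dy\le KJ.$$

By (9), (10) and $|\Gamma(-\eta)|\le K/\eta$, it follows that

$$\langle C\rangle_-\le K\sqrt r\,|C(-\eta)|/\eta. \tag{11}$$

Let $\Phi$ be the Poisson integral of $\log|2C|$ in $\mathbb S$. Then $\Phi(0)\ge0$ by (7), and $\Phi\le\Lambda:=\frac32\log(2r)$ because $|c_h|\le1$. Harnack's inequality in the disc $|z|<1/2$ gives

$$\Lambda-\Phi(-\eta)\ge(1-4\eta)\{\Lambda-\Phi(0)\}.$$

Since $4\eta\Lambda=1$, we obtain $\Phi(-\eta)\le\Phi(0)+1\le2\Phi(0)+1$. Therefore

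$$2|C(-\eta)|\le e^{\Phi(-\eta)}\le4e\,\langle C\rangle_+\langle C\rangle_-.$$

Inserting this in (11) and cancelling $\langle C\rangle_-$ gives $\sqrt r\,\langle C\rangle_+\ge\eta/K$. Now apply (8). ∎

*Proof of Theorems 1 and 2(a).* Take any $a\in\mathbb R^m$. Put $M=rm$, $R=I-\sum a_kD_k$, $A(z)=\sum a_kk^{-z}$ and $\alpha=1-A(0)$. Counting the differences in (1) that contain $Y_i$ gives

$$(D_k)_{ii}=1-\sum_{j=1}^rd_j^2\,1\{jk\ge i\}-\sum_{j=1}^rd_{r-j}^2\,1\{jk\ge n+1-i\}. \tag{12}$$

Thus $R_{ii}=\alpha+u_i+v_{n+1-i}$, where $u_i$ and $v_i$ are the sums of the coefficients of $AP$ and $AQ$ with index at least $i$. Both vanish for $i>M$. For $\operatorname{Re}z<0$,

$$\int_0^\infty u_{\lceil x\rceil}x^{-z-1}dx=-A(z)P(z)/z,$$

and similarly for $v$. The Mellin–Plancherel formula then gives $\|u\|^2+\|v\|^2=\mathcal E$, in the notation of Lemma 1.

If $M<i\le n-M$, every difference containing $Y_i$ fits in the sample. Then $R_{i,i\pm\ell}=-b_\ell$, where $b_\ell=\sum_{hk=\ell}c_ha_k$ are the coefficients of $AC$. Hence

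$$\|R\|_F^2\ge(n-2M)(\alpha^2+2\|b\|^2)+\sum_{i\le M}\{(\alpha+u_i)^2+(\alpha+v_i)^2\}.$$

Apply $(\alpha+x)^2+t\alpha^2\ge tx^2/(1+t)$, with $t=(n-2M)/(2M)$, to each of the $2M$ squares. We find

$$\|R\|_F^2\ge(1-2M/n)(2n\|b\|^2+\mathcal E),\qquad\|R\|_F^2\ge n\alpha^2/2. \tag{13}$$

The Dirichlet polynomial $C^\dagger(z)=\ell_r^{-z}C(-z)$ has the same modulus as $C$ on the imaginary axis. By (6), replacing $C$ by $C^\dagger$ leaves $\|b\|$ unchanged. Also $\langle C^\dagger\rangle_+=\ell_r^{-1/2}\langle C\rangle_-$. Apply Lemma 1 with $N=\sqrt{2n}$ to whichever of $C$ and $C^\dagger$ attains the maximum in (3). This gives

$$\|R\|_F^2\ge\kappa_n(1-\alpha)^2,\qquad\kappa_n=(1-2M/n)\gamma_N^{-1}\kappa(d)\sqrt n.$$

Since $|\alpha|+|1-\alpha|\ge1$, the second bound in (13) now implies

$$\delta_n\ge\big\{(2/n)^{1/2}+\kappa_n^{-1/2}\big\}^{-2}.$$

This proves Theorem 2(a). It also gives $\delta_n\ge\min\{n/8,\ \kappa(d)\sqrt n/16\}$, and Theorem 1 follows from Lemma 2. ∎

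*Proof of Theorem 2(b).* Keep $N=\sqrt{2n}$. Let $B$ be a fixed real Dirichlet polynomial with $1/B$ bounded on $\mathbb S$, and let $\mu=\sup_t|B(\mathrm it)C(\mathrm it)|$. We first show that

$$\limsup\delta_n/N\le\mu\,\langle H\rangle_-/\langle B\rangle_+. \tag{14}$$

Take a real $y\in C_c^\infty(0,\infty)$ such that $U(z)=\int y(x)x^{-z}dx$ satisfies $U(0)B(0)=1$. Define the weights by

$$A(z)=B(z)\sum_kN^{-1}y(k/N)k^{-z}. \tag{15}$$

Then $a_k=O(1/N)$ and $\alpha=O(1/N)$. Only lags of size $O(N)$ occur, so these weights are admissible for large $n$.

The $O(N)$ boundary rows of $R$ each have $O(N)$ nonzero off-diagonal entries, all of size $O(1/N)$. Hence

$$\|R\|_F^2\le N^2\|b\|^2+\|u\|^2+\|v\|^2+O(1).$$

By (6), $N^2\|b\|^2\le\mu^2\sum_ky(k/N)^2$. If $BP=\sum e_jj^{-z}$, then $u_i=\sum_je_j\int_{i/(jN)}^\infty y+O(1/N)$, and similarly for $v_i$. Passing from Riemann sums to integrals and using Mellin–Plancherel, we obtain

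$$\limsup\frac{\|R\|_F^2}N\le\frac1{2\pi}\int_{\partial\mathbb S}|U|^2\rho^2\,dt, \tag{16}$$

where $\rho=\mu$ on the right line and $\rho=|B|H/|z|$ on the left line.

Both $U(0)$ and the right side of (16) are continuous in the norm $\{\int y^2(1+x^2)\,dx\}^{1/2}$. By density and the Paley–Wiener theorem for a strip, we may therefore approximate any analytic $U$ that is real on the real axis and has bounded $L^2$ norms on the vertical lines of $\mathbb S$. For $\epsilon>0$, let $G$ be the outer function with modulus $1/(\rho+\epsilon)$ and $G(0)>0$. It is bounded, and it is real on the real axis because $\rho$ is even in $t$. Choose

$$U(z)=\frac{G(z)}{G(0)B(0)\cos(\pi z/2)}.$$

The right side of (16) is then at most $(2/\pi)\{G(0)B(0)\}^{-2}$. As $\epsilon\to0$,

$$G(0)^{-2}\to\langle\rho\rangle_+\langle\rho\rangle_-=(\pi/2)\,\mu\,\langle B\rangle_-\langle H\rangle_-.$$

Since $B(0)^2=\langle B\rangle_+\langle B\rangle_-$, (14) follows. Taking $B=1$ gives $\delta_n=O(\sqrt n)$.

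Now suppose that $|c_1|\ge\sum_{h\ge2}|c_h|$. Write $C=c_1(1+C_0)$, so that $|C_0|\le2^{-\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$. Fix $0<\tau<1$. Let $\Lambda$ be a long partial sum of the power series of $\log(1+\tau C_0)$, and let $B$ be a long partial sum of the power series of $e^{-\Lambda}$. As $\Lambda$ is bounded on $\operatorname{Re}z\ge-1/2$, we can make $B$ bounded away from zero there. We can also make it uniformly as close as we wish to $1/(1+\tau C_0)$ on $\operatorname{Re}z\ge0$.

For $|x|\le1$ we have $\tau|1+x|^2\le|1+\tau x|^2$. So, letting $\tau\to1$, we can make $\mu/\langle B\rangle_+$ smaller than any number exceeding $|c_1|\langle1+C_0\rangle_+=\langle C\rangle_+$. By (14), $\limsup\delta_n/\sqrt n\le\kappa(d)$.

The remaining case in (4) is $r=2$ with $|c_2|>|c_1|$. There the same argument applies to $C^\dagger=c_2+c_12^{-z}$, since replacing $C$ by $C^\dagger$ does not change $\mu$. ∎

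### A.4 Proof of Theorem 3

The main step is that a Gaussian quadratic form which is uncorrelated with the lagged statistics is almost unpredictable from them. For a fixed number of forms, a related asymptotic independence result is due to Nourdin and Rosiński (2014). We need a statement about conditional variances for a rapidly growing number of forms.

**Lemma 3.** *Let $Z\sim N(0,I_n)$. Let $V_1,\ldots,V_m,R$ be symmetric matrices that are orthonormal in the Frobenius inner product, with $m\le n$. Put $S=(Z^TV_kZ)_{k\le m}$ and $\theta=\|\sum_kV_k^2\|$. If $\theta\log^2n\to0$ as $n\to\infty$, then $E\operatorname{var}(Z^TRZ\mid S)\to2$.*

*Proof.* For $y\in\mathbb R^n$ and $\lambda\in\mathbb R^m$, write $X_y=[V_1y,\ldots,V_my]$ and $V_\lambda=\sum\lambda_kV_k$. Let $X=X_Z$ and $G=X^TX$, so that $EG=I$. By the definition of $\theta$, for any matrix $B$ and vectors $x_k$,

$$\sum_k\|V_kB\|_F^2\le\theta\|B\|_F^2,\qquad\Big\|\sum_kV_kx_k\Big\|^2\le\theta\sum_k\|x_k\|^2. \tag{17}$$

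*Step 1: $E\|G-I\|\to0$.* A centered Gaussian $p\times q$ matrix $\Xi$ satisfies

$$E\|\Xi\|^2\le2\{1+\log(p+q)\}\max\{\|E\,\Xi^T\Xi\|,\|E\,\Xi\Xi^T\|\}. \tag{18}$$

This is the integrated form of the tail bound in Tropp (2012, Theorem 1.5).

Let $U,U'$ be independent copies of $Z$. Let $\mathcal N$ be the $nm\times m$ matrix defined by $\mathcal N\lambda=(V_\lambda V_kU)_{k\le m}$. By (17), $E\|\mathcal N\lambda\|^2\le\theta\|\lambda\|^2$, and for $x=(x_k)_{k\le m}$,

$$E\|\mathcal N^Tx\|^2=\sum_l\Big\|\sum_kV_kV_lx_k\Big\|^2\le\theta^2\|x\|^2.$$

Thus $E\|\mathcal N\|^2\le K\theta\log n$.

We next use the standard decoupling argument. The values of $G$ at the independent vectors $(U\pm U')/\sqrt2$ differ by $\Xi+\Xi^T$, where $\Xi=X_U^TX_{U'}$. By Jensen's inequality, $e_n:=E\|G-I\|\le2E\|\Xi\|$. Given $U$, the matrix $\Xi$ is centered Gaussian, with

$$E(\|\Xi\lambda\|^2\mid U)=\|\mathcal N\lambda\|^2,\qquad E(\|\Xi^T\lambda\|^2\mid U)\le\theta\|X_U\lambda\|^2.$$

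So (18) gives $e_n^2\le K\log n\,\{\theta\log n+\theta(1+e_n)\}$, and $e_n\to0$.

*Step 2: a vector field tangent to the level sets of $S$.* Let $\chi$ be the continuous function of the smallest singular value of $X$ that is $0$ below $1/4$, is $1$ above $1/2$, and is linear in between. By (17), $\chi$ is $4\sqrt\theta$-Lipschitz in $Z$. By Step 1, $\Pr(\chi<1)\to0$.

Let $q=X^TRZ$. On $\{\chi>0\}$, define

$$\Pi=XG^{-1}X^T,\qquad\lambda=G^{-1}q,\qquad p=X\lambda=\Pi RZ,\qquad y=RZ-p.$$

There we have $\|XG^{-1}\|\le4$, $\|p\|\le4\|q\|$, $\|\lambda\|\le16\|q\|$ and $\|y\|\le\|RZ\|$. Differentiating the identity $X^T(RZ-X\lambda)=0$ gives $G\nabla\lambda=X_y^T+X^T(R-V_\lambda)$. Hence

$$\nabla p=V_\lambda+X\nabla\lambda=(I-\Pi)V_\lambda+XG^{-1}(X_y^T+X^TR),$$

and so

$$\|\nabla p\|_F\le16\|q\|+4\sqrt\theta\,\|RZ\|+4\|RX\|_F.$$

Each $q_k=Z^TV_kRZ$ has mean zero by orthogonality, so $E\|q\|^2\le2\sum_k\|V_kR\|_F^2\le2\theta$. Also $E\|RX\|_F^2\le\theta$ and $E\|RZ\|^4\le3$.

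Put $v=\chi y$ and $\zeta=RZ-v=(1-\chi)RZ+\chi p$. These fields are locally Lipschitz, $X^Tv=0$, and almost everywhere

$$\nabla\zeta=(1-\chi)R-y(\nabla\chi)^T+\chi\nabla p.$$

The preceding bounds show that $E\|\zeta\|^2+E\|\nabla\zeta\|_F^2\to0$.

*Step 3: integration by parts.* Let $\nabla^*v=Z^Tv-\operatorname{tr}\nabla v$. This operator is the adjoint of the gradient in Gaussian $L^2$, and

$$E(\nabla^*\zeta)^2\le E\|\zeta\|^2+E\|\nabla\zeta\|_F^2$$

(Nualart, 2006, Proposition 1.3.1). For smooth $h$ with compact support,

$$E\{h(S)\nabla^*v\}=2E\{\nabla h(S)^TX^Tv\}=0.$$

Thus $E(\nabla^*v\mid S)=0$. Since $Z^TRZ-\operatorname{tr}R=\nabla^*v+\nabla^*\zeta$, we get

$$\operatorname{var}\{E(Z^TRZ\mid S)\}\le E(\nabla^*\zeta)^2\to0.$$

As $\operatorname{var}(Z^TRZ)=2$, the lemma follows. ∎

**Lemma 4.** *Fix $d$ and let $rm\le n/4$. The span $\mathcal V$ of $D_1,\ldots,D_m$ has an orthonormal basis for which $\theta\le K(\log n)^Km/n$, where $K$ depends only on $d$.*

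*Proof.* We first show that, for all $a$,

$$\|b\|^2\ge\iota\|a\|^2,\qquad\text{where }1/\iota\le K(\log n)^K. \tag{19}$$

This is trivial for $r=1$. Otherwise, let $p_1,\ldots,p_J$ be the primes up to $r$. Write each positive integer as $k'p_1^{e_1}\cdots p_J^{e_J}$, with $k'$ divisible by none of these primes. The map $a\mapsto b$ acts separately on each class with a given $k'$. On such a class, it multiplies a polynomial $\mathsf A$ in $J$ variables, of degree at most $\log_2n$ in each, by a fixed nonzero polynomial $\mathsf C$ of degree at most $r$ in each.

Give the $J$-torus its uniform law. Then $|\mathsf C|^{-1/(2r)}$ is integrable. To see this, factor $\mathsf C$ in its last variable, use Hölder's inequality with $\sup_{x\in\mathbb C}\int_0^{2\pi}|e^{\mathrm i\xi}-x|^{-1/2}d\xi<\infty$, and apply induction to the leading coefficient. So $\{|\mathsf C|<\epsilon\}$ has measure at most $K\epsilon^{1/(2r)}$.

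On the other hand, $\sup|\mathsf A|^2\le(1+\log_2n)^J\int|\mathsf A|^2$. Choosing $\epsilon$ with $K\epsilon^{1/(2r)}(1+\log_2n)^J=1/2$ gives $\int|\mathsf A\mathsf C|^2\ge\frac12\epsilon^2\int|\mathsf A|^2$. This proves (19).

The interior rows give $\|\sum a_kD_k\|_F^2\ge2(n-2rm)\|b\|^2\ge n\iota\|a\|^2$. Hence the Gram matrix of the $D_k$ has smallest eigenvalue at least $n\iota$. Orthonormalize by its inverse square root. Since $\|D_k\|\le(\sum|d_j|)^2\le r+1$, for each unit vector $x$ we get

$$\sum_k\|V_kx\|^2\le(n\iota)^{-1}\sum_k\|D_kx\|^2\le m(r+1)^2/(n\iota).\qquad∎$$

Truncating an estimator to $[1/2,2]$ does not increase $\mathcal R$, so we may assume that $T$ takes its values there.

**Lemma 5.** *Let $\nu=\lceil\log^2n\rceil$ and $n'=n+\nu+2$. Give $\tau=\sigma^{-2}$ the law $\chi^2_\nu/\nu$, and independently give $g$ any finitely supported prior on $\mathcal H(\beta,L)$. Then, uniformly over estimators with values in $[1/2,2]$,*

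$$\mathcal R(T)\ge\frac2n+\frac1{n'^2}E\big\{\tau^2(n'T-\nu-\|\varepsilon\|^2)^2\big\}-O\Big(\frac{\log^2n}{n^2}\Big).$$

*Proof.* Given $(Y,g)$, the law of $\tau$ is $\chi^2_{n+\nu}/(\nu+\|\varepsilon\|^2)$. Completing the square gives

$$E(\tau T-1)^2=\frac2{n'}+E\Big\{\tau^2\Big(T-\frac{\nu+\|\varepsilon\|^2}{n'}\Big)^2\Big\}.$$

The event $\tau\notin[1/2,2]$ has probability at most $2e^{-\nu/K}$, so it contributes $o(n^{-2})$ to the left side. The rest of the left side is at most $\mathcal R(T)$. ∎

*Proof of Theorem 3.* Let $R$ be the residual of $I$ after projection on $\mathcal V$, so that $\|R\|_F^2=\delta_n$. Form $S$ from the basis in Lemma 4, for which $\theta\log^2n\to0$. The difference $\|Z\|^2-Z^TRZ$ is a function of $S$. Lemma 3, applied to $R/\sqrt{\delta_n}$, therefore gives

$$E\operatorname{var}(\|Z\|^2\mid S)=\{2-o(1)\}\delta_n.$$

Use Lemma 5 with $g=0$ and $Z=\sqrt\tau\,\varepsilon$. Given $\tau$, the variable $\tau(n'T-\nu)$ is a function of $S$. Hence the expectation in Lemma 5 is at least $E\operatorname{var}(\|Z\|^2\mid S)$. The lower bounds now follow from Theorem 2(a), which also shows that the logarithmic remainder is negligible.

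For the upper bound, take the weights (15), and let $W$ be $\sum a_kD_k$ divided by its trace, which is $n\{1+o(1)\}$. Then

$$\operatorname{MSE}(Y^TWY)=2\sigma^4\|W\|_F^2+4\sigma^2\|Wg\|^2+(g^TWg)^2.$$

Projecting $I$ on the line spanned by $W$ shows that $\|W\|_F^{-2}\ge n-\|I-\sum a_kD_k\|_F^2$.

Write $D_k=\Delta_k^T\Delta_k$, where $\Delta_k$ is the matrix of the differences in (1), and let $\beta_1=\min(\beta,1)$. For $k=O(\sqrt n)$ we have $\|\Delta_kg\|^2=O(n^{1-\beta_1})$, uniformly on $\mathcal H(\beta,L)$. Since $\sum|a_k|=O(1)$, it follows that $(g^TWg)^2=O(n^{-2\beta_1})$ and $\|Wg\|^2=O(n^{-1-\beta_1})$. Both are $o(n^{-3/2})$ when $\beta>3/4$. The proof of Theorem 2(b) now gives the matching upper bound. ∎

### A.5 Proofs of Theorem 4 and Proposition 3

*Proof of Theorem 4(a).* Write $\tilde\sigma^2=Y^TWY$. By (12) and balance, the coefficient of $Y_i^2$ in the first sum inside the braces of (5) is

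$$1-d_0'^2-\sum_{j=1}^{r'}\sum_{h=1}^rd_j'^2d_h^2\big(1\{hjk\ge i\}+1\{hjk\ge n+1-i\}\big).$$

In the second sum it is the same, with $d_0^2$ in place of $d_0'^2$. Hence $W_{ii}=1/n$ for all $i$, and

$$\tilde\sigma^2-\sigma^2=\Big(\frac1n\sum_i\varepsilon_i^2-\sigma^2\Big)+g^TWg+2g^TW\varepsilon+\sum_{i\ne j}W_{ij}\varepsilon_i\varepsilon_j.$$

These four terms are orthogonal. The only cross moment that needs checking is $2n^{-1}E(\varepsilon^3)\,g^TW\mathbf 1$, and it vanishes because $W\mathbf 1=0$. Thus

$$\operatorname{MSE}(\tilde\sigma^2)=\frac{\operatorname{var}(\varepsilon^2)}n+(g^TWg)^2+4\sigma^2\|Wg\|^2+2\sigma^4\sum_{i\ne j}W_{ij}^2.$$

Each off-diagonal entry of $W$ involves at most $rr'$ values of $k$, and it vanishes when $|i-j|>rr'm$. So $|W_{ij}|\le K/(nm)$ for $i\ne j$, and $\sum_{i\ne j}W_{ij}^2\le K/(nm)$.

By Taylor's theorem, $\|\Delta_kg\|^2\le KnL^2(k/n)^{2\beta}$ for both sequences. With $\Lambda=L^2(m/n)^{2\beta}$, this gives $|g^TWg|\le K\Lambda$ and $\|Wg\|^2\le K\Lambda/n$. Finally, $\sigma^2\Lambda/n\le\Lambda^2+\sigma^4/(nm)$. ∎

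*Proof of Theorem 4(b).* The upper bound follows from (a). For the lower bound we use the usual random-sign prior (Ingster and Suslina, 2003).

Let $J=\lceil n^{2/(4\beta+1)}\rceil=o(n)$, and divide $[0,1]$ into $J$ equal intervals. On each interval place a rescaled copy of a fixed smooth bump, with a height that gives its values at the design points the Euclidean norm $\eta J^{-1/4}$. These heights are of order $\eta J^{1/4}n^{-1/2}\asymp\eta J^{-\beta}$. So for a small fixed $\eta>0$, every signed sum of the bumps lies in $\mathcal H(\beta,L)$. Let $g=0$ with probability $1/2$, and otherwise let $g$ be such a sum with independent uniform signs.

Fix $\tau\in[1/2,2]$. The chi-square divergence of the mixture law of $Y$ from its law under $g=0$ is

$$\cosh(\tau\eta^2J^{-1/2})^J-1\le e^{2\eta^4}-1.$$

For small $\eta$, the total variation distance is therefore at most $1/4$. Now $n'T-\nu-\|\varepsilon\|^2=\Theta-\hat\Theta$, where $\Theta=\|Y\|^2-\|\varepsilon\|^2$ and $\hat\Theta=\|Y\|^2+\nu-n'T$ is a statistic. Under $g=0$ we have $\Theta=0$. Under the mixture,

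$$\Theta=\|g\|^2+2g^T\varepsilon=\eta^2\sqrt J\,\{1+o_p(1)\}.$$

The two error probabilities of the test $\hat\Theta>\eta^2\sqrt J/2$ sum to at least $3/4$. Hence $|\Theta-\hat\Theta|\ge\eta^2\sqrt J/3$ with probability at least $3/8-o(1)$, uniformly in $T$ and $\tau\in[1/2,2]$. Lemma 5 gives $\mathcal R(T)\ge2/n+J/(Kn^2)$ for large $n$. ∎

*Proof of Proposition 3.* Use primes for the quantities attached to $d'$ and $a'$. Since $P=Q$, the interior and the two boundaries are now described by

$$B=AC+A'C',\qquad B_1=AP+A'P',\qquad B_2=AP+A'Q'.$$

The derivation of (13) applies with $M=\max(r,r')\,m$, with $b$ the coefficients of $B$, with $\alpha=1-A(0)-A'(0)=1+2B(0)$, and with $|B_1|^2+|B_2|^2$ in place of $|A|^2H^2$.

Because $d'$ is unbalanced, $\Omega=P(Q'-P')$ is not identically zero. Direct calculation gives

$$\Omega B=C(B_1Q'-B_2P')+C'P(B_2-B_1).$$

Hence $|B_1|^2+|B_2|^2\ge|\Omega B|^2/K^2$ on $\operatorname{Re}z=-1/2$. Apply Lemma 1 with $(B,1,|\Omega|/K)$ in place of $(A,C,H)$. By (13), the squared norm in the proposition is at least $\max\{n\alpha^2/2,\ (1-\alpha)^2\sqrt n/K\}$. One of $|\alpha|$ and $|1-\alpha|$ is at least $1/2$, and the result follows. ∎
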